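# What Is the Query Exponent of Polyhedra in Valiant's Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Valiant's original model, a learner sees positive examples, asks membership queries, and may not output a false positive. Hanneke, Mehrotra, Velegkas and Zampetakis showed that intersections of $s$ halfspaces in $\mathbb R^d$ are learnable in this model, using $(sd)^{O(sd^2)}$ queries at constant accuracy. We determine how far this bound can be improved.

For every fixed $s$, the optimal number of queries is $d^{s\pm O(1)}$, where the additive constant is absolute. More precisely, for $3\le s\le d$ it is $(d/s)^s$ up to a factor $2^{O(s)}d^{O(1)}$. For all $d\ge2$ and $s\ge3$ it is $\binom{d+s}{s}^{\Theta(1)}$, and in fixed even dimension it is $\widetilde\Theta(s^{d/2})$. The lower bounds hold for any number of examples, and the algorithms assume nothing about margins or bit complexity.

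We also show that non-adaptive learning of a single halfspace requires $\varepsilon^{-2+O(1/\sqrt d)}$ examples or queries, nearly the square of the adaptive cost.

## 1 Introduction

The learner in Valiant's 1984 paper [Val84] receives only positive examples, may ask membership queries, and must avoid false positives altogether. Hanneke, Mehrotra, Velegkas and Zampetakis [HMVZ26] recently characterized this model on finite domains and extended it to infinite ones.

**Definition 1 (Valiant's Model).** An $(\varepsilon,\delta)$-learner for a class $\mathcal H$ faces an unknown target $P\in\mathcal H$ and an unknown distribution $\mathcal D$ supported on $P$. It draws at most $m$ examples from $\mathcal D$ and asks at most $q$ queries "is $x\in P$?". With probability at least $1-\delta$, it must output a set $\widehat h\subseteq P$ with $\mathcal D(\widehat h)\ge1-\varepsilon$.

They learn a halfspace in $\mathbb R^d$ with $\widetilde O(d^3)\log\frac1{\varepsilon\delta}$ queries. For intersections of $s$ closed halfspaces, their Theorem A.1 gives
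$$m=O\!\left(\frac{sd^2\log(2sd)\log(2/\varepsilon)+\log(1/\delta)}{\varepsilon}\right),\qquad q=(2es)^d\,m^{s(d^2+1)}.\tag{1}$$
This query bound is exponential in $d^2$ already for $s=2$, while their lower bound, from the VC dimension, is polynomial. The difficulty is that a negative answer does not say which halfspace is violated.

> *How many membership queries does an intersection of $s$ halfspaces require?*

### 1.1 Our Results

Let $Q(d,s)$ be the least $q$ for which this class has a $(1/3,1/3)$-learner with some finite $m$. Throughout, $D=\binom{d+s}{s}$.

**Theorem 1.1 (The Query Exponent).** *There is an absolute constant $C$ such that the following hold for $d\ge2$ and $s\ge3$.*

1. *If $s\le d$, then $\frac13\left(\frac d{3s}\right)^{s-2}\le Q(d,s)\le\left(\frac{Cd}s\right)^sd^C$.*
2. *For all $d$ and $s$, $\frac19D^{1/15}\le Q(d,s)\le D^C$.*
3. *For each fixed even $d$, $Q(d,s)=\widetilde\Theta(s^{d/2})$.*

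Item 1 determines the query complexity up to a fixed power of $d$ whenever $s=O(\log d)$. Item 2 gives $2^{\Theta(d)}$ when $s=\Theta(d)$. The theorem combines the next three statements.

**Theorem 1.2 (Lower Bound).** *For $d,s\ge2$, we have $Q(d,s)\ge\frac s9\binom{\lfloor d/2\rfloor+s-3}{s-2}$.*

**Theorem 1.3 (Upper Bound).** *There is a deterministic $(\varepsilon,\delta)$-learner with the sample size in (1) that asks $U\cdot\operatorname{polylog}\frac2{\varepsilon\delta}$ queries, where*
$$U=\min\left\{2^{O(s)}d^{O(1)}D,\ D^{O(1)}\right\}.$$
*Its output never has a false positive.*

**Proposition 1.4 (Fixed Dimension).** *For fixed $d$, it suffices to use $\frac s\varepsilon\operatorname{polylog}\frac{2s}{\varepsilon\delta}$ examples and $s^{\lceil d/2\rceil}\operatorname{polylog}\frac{2s}{\varepsilon\delta}$ queries.*

Most of the work lies in Theorem 1.3, and specifically in obtaining the first power of $D$.

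Our last result concerns adaptivity, whose role is discussed in [HMVZ26, Remark 3.3]. Call a learner *non-adaptive* if its queries depend only on its examples and random bits. With adaptive queries, a halfspace in fixed dimension costs $\widetilde O(1/\varepsilon)$ examples and queries in total.

**Theorem 1.5 (The Cost of Non-Adaptivity).** *Fix $k\ge2$ and $d\ge\binom{k+2}2$. Every non-adaptive $(\varepsilon,1/3)$-learner for halfspaces in $\mathbb R^d$ has $m+q=\Omega_k(\varepsilon^{-2k/(k+1)})$.*

### 1.2 Technical Overview

For the lower bounds, we use the fact that a learner must also handle pointwise limits of targets. An intersection of $s$ halfspaces has at most $2^s$ faces, but a limit of such sets can have $d^{\Omega(s)}$. We construct many faces that each need a query of their own. A matching algorithm faces three challenges.

**Challenge I: The Scales Cannot Be Learned.** Two examples may lie at very different distances from a facet. No bounded number of queries can estimate the ratio of these distances. We can only locate it among finitely many thresholds. We therefore restrict all queries to points computed from the data by short arithmetic programs.

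**Challenge II: Certificates Must Stay Small.** A certificate is a set of positive points whose convex hull contains the data. We split the data into about $D$ parts, each with a convenient basis. Rounding each part directly to computable points costs further powers of $D$. To avoid this, we divide the halfspaces into groups that act at separate scales. We then combine the groups' certificates without taking their Cartesian product.

**Challenge III: A Guessed Certificate May Be Wrong.** The learner can only construct certificates for candidate targets. We show that either some query eliminates about a $1/D$ fraction of the candidates, or a majority accepts every point of some certificate. Otherwise we could construct a nonsingular evaluation matrix for more degree-$(s+2)$ forms than the dimension of their space.

### 1.3 Takeaways, Discussion, and Open Problems

A learner that knew the target could certify any finite positive sample with $4^s(d+1)$ points. Indeed, the target is the product of a subspace and a polyhedron of dimension at most $s$, and each factor can be truncated by a large simplex. Thus for fixed $s$, certificates have size $O(d)$, yet learning costs $d^{s\pm O(1)}$.

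Our upper bounds do not control running time. Our hard targets use unbounded precision, as the model permits.

**Open Problem 1.** What is the exact exponent of $d$ for fixed $s$?

**Open Problem 2.** Is $Q(d,s)=\widetilde\Theta(s^{\lfloor d/2\rfloor})$ for fixed odd $d$?

**Open Problem 3.** Can halfspaces be learned non-adaptively at cost $\operatorname{poly}(d,1/\varepsilon)$?

### 1.4 Related Work

**Learning polyhedra with queries.** The closest result is (1). Earlier algorithms [Bau91, KP98, GK00] depend on distributional conditions, margins or bit complexity. Har-Peled, Jones and Rahul [HJR20] use the stronger separation oracle. Point location [KLM18, HKLM20] handles arbitrary real data for one halfspace. Wang and Dughmi [WD26] separate certificate size from query complexity for a class of piecewise linear classifiers.

**Sources of the techniques.** The lower bounds use lexicographic halfspaces [MS88], the squared polynomials behind neighborly polytopes [Gal63], and Elekes's incidence grid [Ele02]. The certificates use barycentric spanners [AK08] and counting arguments suggested by tropical convexity and Mustafin varieties [DS04, CHSW11]. Simulating a procedure against a majority labeling goes back to Hegedűs [Heg95]. The final learner combines a facet argument of [HMVZ26] with reweighting [Cla95] and the sampling argument of [SFBL98].

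## 2 Preliminaries

**Fact 2.1 ([BEHW89]).** *Intersections of $p$ halfspaces in $\mathbb R^d$ have VC dimension $v=O(dp\log2p)$. With probability $1-\delta$ over $O((v\log(2/\varepsilon)+\log(1/\delta))/\varepsilon)$ examples, every such intersection that contains the examples has mass at least $1-\varepsilon$.*

**Fact 2.2 (Conformal Decomposition [Roc69]).** *Let $Z\subset\mathbb R^r$ be finite. Every linear functional $b$ on $\operatorname{span}Z$ is a sum of at most $r$ functionals $\beta$ with the following properties. The kernel of $\beta$ is spanned by a subset of $Z$. For each $z\in Z$, the value $\beta(z)$ is zero or has the sign of $b(z)$.*

In particular, every summand has $|\beta(z)|\le|b(z)|$, and for each $z$ some summand has $|\beta(z)|\ge|b(z)|/r$.

### 2.1 Limit Targets

A *limit target* is a set whose indicator is a pointwise limit of a sequence of indicators of targets. For affine functions $\ell_1,\dots,\ell_p$, let $\operatorname{Lex}(\ell_1,\dots,\ell_p)$ be the set where the first nonzero value is positive or all values vanish. It is the pointwise limit of $\{\sum_i\tau^i\ell_i\ge0\}$ as $\tau\downarrow0$.

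### 2.2 Systems and Certificates

Fix a finite set $X\subset\mathbb R^r\setminus\{0\}$, a subset $S\subseteq X$ of size $n$ that spans $\mathbb R^r$, and an integer $k\ge1$. A *system* is a tuple $\mathbf b=(b_1,\dots,b_k)$ of linear functionals that are strictly positive on $S$. It *accepts* $z$ if every $b_j(z)\ge0$, and *rejects* $z$ otherwise.

For a functional $b$ that is positive on $S$, define
$$\|v\|_b=\min\Big\{\sum_{y\in S}|c_y|\,b(y):\ v=\sum_{y\in S}c_yy\Big\}.$$
The minimum is attained on a linearly independent support, and $|b(v)|\le\|v\|_b$. Write $\|\cdot\|_j$ for $\|\cdot\|_{b_j}$. A vector $v$ is *$R$-deep* for $\mathbf b$ if $\|v\|_j\le R\,b_j(v)$ for every $j$.

For each $j$, choose $r$ of the vectors $y/b_j(y)$, $y\in S$, with largest absolute determinant. Let $\phi_{j1},\dots,\phi_{jr}$ be their dual basis. Then $\|v\|_j\le\sum_l|\phi_{jl}(v)|$. By Cramer's rule, $S$ is contained in
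$$X_{\mathbf b}=\{x\in X:\ |\phi_{jl}(x)|\le b_j(x)\text{ for all }j,l\}.$$

Let $F_t$ be the set of reals computable from $0$, $1$ and the coordinates of $X$ by a straight-line program with at most $t$ arithmetic operations. We say that these numbers, and vectors of them, have *complexity $t$*. We have $|F_t|\le(r|X|+t+2)^{O(t)}$. An integer $M\ge2$ has complexity $O(\log M)$, and solving a linear system increases complexity only polynomially. Choices, such as pivots or maxima, cost nothing, because only the existence of a program matters.

**Definition 2 (Certificate).** An *$(N,t)$-certificate* for $\mathbf b$ is a set $W$ of at most $N$ vectors, each of complexity $t$ and $2^t$-deep for $\mathbf b$, such that $X_{\mathbf b}\subseteq\operatorname{cone}W$.

## 3 The Query Exponent

Section 3.1 proves the lower bound. Sections 3.2–3.4 construct certificates, find an accepted one, and turn this into a learner.

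### 3.1 Proof of Theorem 1.2 (Lower Bound)

**Lemma 3.1.** *Let $P$ be a limit target, let $A\subseteq P$ be finite with $|A|\ge2$, and let $A'\subseteq A$ satisfy $|A'|\ge3\varepsilon|A|$. For each $x\in A'$, let $P_x$ be a limit target with $P_x\cap A=A\setminus\{x\}$. Run an $(\varepsilon,1/3)$-learner on $P$ and the uniform distribution on $A$. For an independent uniform $x\in A'$, the learner queries a point of $P\triangle P_x$ with probability at least $1/9-m/|A|$.*

*Proof.* Fix the examples and random bits. By induction on the queries, the run against a limit target equals the run against every sufficiently late approximating target. By dominated convergence, guarantees about finitely many points pass to the limit.

Hence, with probability at least $2/3$, the output contains two thirds of $A'$. It therefore contains $x$ with probability at least $4/9$. When run on $P_x$ and the uniform distribution on $A\setminus\{x\}$, the learner includes $x$ with probability at most $1/3$.

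Couple the two runs by resampling every occurrence of $x$. They coincide unless the first run draws $x$ or queries $P\triangle P_x$. The former has probability at most $m/|A|$. ∎

*Proof of Theorem 1.2.* Let $p=\lfloor d/2\rfloor$ and $k=s-1$. If $d$ is odd, our targets ignore one coordinate. Identify $\mathbb R^{2p}$ with the monic polynomials $f$ of degree $2p$, and put
$$P=\bigcap_{j=1}^k\operatorname{Lex}\big(f(j),f'(j),\dots,f^{(2p)}(j)\big).$$
Thus $f\in P$ means that $f$ is positive immediately to the right of each $j\in[k]$.

**The Examples.** For $\kappa\in\mathbb Z_{\ge0}^k$ with sum $p-1$, let $v_\kappa(t)=\prod_j(t-j)^{2\kappa_j}$. For each such $\kappa$ and each $i\in\{0,\dots,k\}$, form a cluster of $n$ polynomials $v_\kappa(t)(t-u)^2$ with distinct $u\in(i,i+1)$. There are $E=s\binom{p+s-3}{s-2}$ clusters. Their union $A$ lies in $P$.

**Removing One Example.** Let $x=v_\kappa(t)(t-u)^2\in A$. List the functions $f(j),\dots,f^{(2\kappa_j-1)}(j)$ for $j=1,\dots,k$ in turn, followed by $f(u)$ and the constant $-1$. Let $P_x$ be the intersection of $P$ with the Lex set of this list. It is a limit of intersections of $s$ halfspaces.

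For $f\in P$, the first nonzero listed derivative, if there is one, is positive. Therefore
$$P\setminus P_x=\{v_\kappa g\in P:\ g\text{ is a monic quadratic with }g(u)\le0\}.$$
This set meets $A$ only in $x$.

**Each Query Serves One Cluster.** Let $f=v_\kappa g\in P\setminus P_x$, and let $\rho_1\le u\le\rho_2$ be the roots of $g$. A double root of $g$ would equal the non-integer $u$. So $\kappa_j$ is half the multiplicity of $j$ as a root of $f$, rounded down. Hence $f$ determines $\kappa$ and $g$.

Since $f\in P$, no $j\in[k]$ lies in $[\rho_1,\rho_2)$. So $i$ is the number of $j\in[k]$ below $\rho_1$, and $f$ determines the cluster of $x$.

Lemma 3.1, with $A'=A$, now gives $q/E\ge1/9-m/(nE)$. Let $n\to\infty$. ∎

### 3.2 Small Certificates Exist

**Theorem 3.2 (Certificates).** *Every system has an $(N,t)$-certificate for each of the following choices:*

- *(a) $N=\binom{2r+k+1}{k+1}^3$ and $t=\operatorname{poly}(r,k)$;*
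- *(b) $N=2^{O(k)}r^4\binom{r+k-1}r$ and $t=2^{O(k)}\operatorname{poly}(r)$.*

Both parts start from the same partition.

**Lemma 3.3 (Few Bases).** *The set $X_{\mathbf b}$ can be split into at most $\binom{r+k-1}r$ parts with the following property. Each part has a basis $e_1,\dots,e_r$ and indices $j(1),\dots,j(r)\in[k]$ such that every $x=\sum_lx_le_l$ in the part satisfies*
$$|x_l|\le b_{j(l)}(x),\qquad\|e_l\|_j\le r\,\frac{b_j(x)}{b_{j(l)}(x)}\qquad\text{for all }j,l.\tag{2}$$
*Each $e_l$ is a real multiple of a vector $g_l$ of complexity $\operatorname{poly}(r)$.*

*Proof.* The *type* of a choice of $r$ functionals $\phi_{jl}$ records how many are chosen for each $j$. There are $\binom{r+k-1}r$ types. For each type, fix a choice with largest absolute determinant.

Let $x\in X_{\mathbf b}$, and note that every $b_j(x)>0$. Dividing each $\phi_{jl}$ by $b_j(x)$ multiplies all determinants of one type by the same factor. So one of the fixed choices has the largest determinant after this scaling. Assign $x$ to that choice.

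Let $e_1,\dots,e_r$ be dual to the chosen unscaled functionals, and let $j(l)$ be the first index of the $l$-th one. The first inequality in (2) is the definition of $X_{\mathbf b}$. Cramer's rule gives $|\phi_{jl'}(e_l)|\le b_j(x)/b_{j(l)}(x)$, and summing over $l'$ gives the second.

Finally, the line through $e_l$ is an intersection of $r-1$ hyperplanes, each spanned by points of $S$. ∎

*Proof of Theorem 3.2(a).* Fix a part and let $G=\{\pm g_1,\dots,\pm g_r\}$. Write $x=\sum_{g\in G}c_g(x)g$ with nonnegative coefficients, using at most one of each pair $\pm g_l$. By (2),
$$\sum_gc_g(x)\|g\|_j\le r^2b_j(x).$$

For each multiset of $k$ elements of $G$, fix an ordering $(h_1,\dots,h_k)$ that maximizes $\prod_j\|h_j\|_j$. For each $x$, one of these $\binom{2r+k-1}k$ tuples maximizes $\prod_jc_{h_j}(x)\|h_j\|_j$ over $G^k$. For that tuple, $h_j$ maximizes $c_g(x)\|g\|_j$ for every $j$. Group the points by this tuple, fix a group, and discard the elements of $G$ that it never uses.

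Put
$$A_{jg}=\frac{2r^2b_j(g)-\|g\|_j}{\|h_j\|_j},\qquad\xi_{jg}(x)=\frac{c_g(x)}{c_{h_j}(x)}.$$
Then $|\xi_{jg}(x)A_{jg}|\le2r^2+1$ and $\sum_g\xi_{jg}(x)A_{jg}\ge1$. Define
$$\widetilde A_{jg}=\max_{x:\,c_g(x)>0}\frac{\lfloor r\,\xi_{jg}(x)A_{jg}\rfloor}{r\,\xi_{jg}(x)}\le A_{jg}.$$
These numbers have complexity $\operatorname{poly}(r)$. Replacing $A$ by $\widetilde A$ loses at most $1/r$ in each of at most $r$ nonzero terms. So each coefficient vector $c(x)$ lies in the pointed cone $\{c\ge0:\widetilde Ac\ge0\}$.

This cone has at most $\binom{2r+k}{k+1}$ extreme rays, with generators of complexity $\operatorname{poly}(r,k)$. Each generator satisfies $Ac\ge0$, so $\sum_gc_gg$ is $2r^2$-deep. Take these vectors over all parts and groups. ∎

For part (b), we first treat functionals that share one norm.

**Lemma 3.4 (One Scale).** *Let $V\subseteq\mathbb R^r$ be a subspace with a basis of complexity $t$. Let $|\cdot|$ be a weighted $\ell_1$ norm in this basis, with arbitrary positive weights. Consider at most $k$ functionals $b_j$ with $|b_j(v)|\le r|v|$ on $V$. Let $Y\subset V\setminus\{0\}$ consist of vectors of complexity $t$ with $|y|\le Kb_j(y)$ for all $j$, where $K$ is a positive integer.*

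*Then $Y$ lies in the cone of at most $2r^28^k$ nonzero vectors $w\in V$ of complexity $\operatorname{poly}(r,k,t,\log 2K)$, each satisfying $|w|\le4r^3Kb_j(w)$ for all $j$.*

*Proof.* Call the basis $g_1,\dots,g_p$. Split $Y$ according to the index $h$ of the largest weighted coordinate, and fix $h$. Rescale each $y$ so that $|y_h|=1$. Rescale the norm and the functionals together so that $|g_h|=1$.

Put $\theta_l=\max_y|y_l|$ and $\Psi(c)=\sum_lc_l\theta_lg_l$. Then $|\Psi(c)|\le\|c\|_1$. Each $y$ equals $\Psi(c)$ for some $c\in[-1,1]^p$, and $b_j(y)\ge1/K$. The coefficients of $b_j\circ\Psi$ lie in $[-r,r]$. Round them to multiples of $\eta=1/(6r^3K)$, obtaining $\widetilde b_j$.

By Gram–Schmidt, choose an orthogonal basis $v_1,\dots,v_p$ with $\|v_i\|_\infty=1$ whose first $p'\le k$ vectors span the coefficient vectors of the $\widetilde b_j$. Define
$$\Pi_0=\Big\{c=\sum_{i\le p'}\xi_iv_i:\ |\xi_i|\le r,\ \ \widetilde b_j(c)\ge\tfrac1K-r\eta\ \text{ for all }j\Big\},\qquad\Pi_1=\operatorname{conv}\{\pm r^2v_i:i>p'\},$$
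with $\Pi_1=\{0\}$ if $p'=p$. Every $y$ lies in $\Psi(\Pi_0+\Pi_1)$. The polytope $\Pi_0$ has at most $3k$ inequalities, and hence at most $8^k$ vertices.

If $c$ is the sum of a vertex of $\Pi_0$ and a vertex of $\Pi_1$, then $\|c\|_1\le2r^3$. Therefore $b_j(\Psi(c))\ge1/K-3r^3\eta=1/(2K)$. These vectors $\Psi(c)$, over all $h$, satisfy the lemma. ∎

*Proof of Theorem 3.2(b).* Fix a part from Lemma 3.3.

**Separating the Scales.** Let $\mu_{jj'}$ be the minimum of $b_j(x)/b_{j'}(x)$ over the part, and let
$$\Lambda=\{\lambda\in\mathbb R_{>0}^k:\ \lambda_j\ge\mu_{jj'}\lambda_{j'}\text{ for all }j,j'\}.$$
The constraints that are tight at $\lambda$ form a directed graph on $[k]$. Its *components* are its connected components with directions ignored. Define
$$K_0=1,\qquad B_i=8r^4K_i,\qquad H_i=6k^2r^5B_i^4,\qquad K_{i+1}=K_iH_i.$$
For $i<k$, we have $\log H_i\le2^{O(k)}\log2r$.

We claim that each $x$ has an index $i<k$ and a point $\lambda\in\Lambda$ such that $\lambda_j/K_i\le b_j(x)\le\lambda_j$ for all $j$, and $\lambda_j\ge H_i\mu_{jj'}\lambda_{j'}$ whenever $j,j'$ lie in different components.

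Start with $\lambda_j=b_j(x)$ and $i=0$. If the last condition fails for $(j,j')$, scale up the component of $j'$ until a new constraint becomes tight. The factor is less than $H_i$. Increase $i$ and repeat. Each step merges components, so the claim follows.

Group the points by $i$ and by the tight graph. There are only $2^{O(k)}$ tight graphs. To see this, pass to logarithmic coordinates, where $\Lambda$ is a polyhedron. The face belonging to a tight graph is cut out by a spanning forest of that graph. Summing the forest's constraints shows that this face is the set of minimizers of an integer linear functional of $\ell_1$ norm at most $2k$. There are $2^{O(k)}$ such functionals, and the face determines the graph.

Fix a group and write $K,B,H$ for $K_i,B_i,H_i$. The tight graph fixes the ratios of the $\lambda_j$ within each component $T$. Rescaling the $b_j$, and the $e_l$ accordingly, preserves depth and (2). We may thus assume that $\lambda_j$ has a common value $\lambda_T(x)$ for $j\in T$.

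Let $V_T=\operatorname{span}\{e_l:j(l)\in T\}$, and write $x=\sum_Tx^T$ with $x^T\in V_T$. Let $|\cdot|$ be the $\ell_1$ norm in the basis $e_l$. Put $\mu_{TT'}=\max_{j\in T,j'\in T'}\mu_{jj'}$, so that $\mu_{TT}=1$. By (2),
$$\|v\|_j\le r\mu_{TT'}|v|\qquad(j\in T,\ v\in V_{T'}).\tag{3}$$
We also have $|x^T|\le r\lambda_T$, and $\mu_{TT'}\lambda_{T'}\le\lambda_T/H$ for $T'\ne T$. Hence for $j\in T$,
$$b_j(x^T)\ge\lambda_T\Big(\frac1K-\frac{kr^2}H\Big)\ge\frac{\lambda_T}{2K}.$$

**Covering Each Component.** Apply Lemma 3.4 to the vectors $x^T$, with parameter $2rK$. This gives a set $W_T\subset V_T$ with $|g|\le Bb_j(g)$ for all $g\in W_T$ and $j\in T$.

Write $x^T=\sum_{g\in W_T}c_g(x)g$ with nonnegative coefficients and linearly independent support. Each $x$ has at most $r$ nonzero coefficients in total. Discard the vectors $g$ that are never used. Let $\nu_T(x)=\max_{g\in W_T}c_g(x)|g|$, and call a term attaining this maximum *dominant*. Since $b_j(x^T)/r^2\le\nu_T(x)\le Bb_j(x^T)$ for $j\in T$,
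$$\lambda_T(x)/B\le\nu_T(x)\le Br^2\lambda_T(x).$$

**Combining the Components.** For each $g\in\bigcup_{T'}W_{T'}$ and each component $T$, choose $x$ with $c_g(x)>0$ that minimizes $\nu_T(x)/c_g(x)$. Let $h_{g,T}$ be the dominant term of this $x^T$, divided by $c_g(x)$. By minimality,
$$|g|\le|h_{g,T}|\ \text{ if }g\in W_T,\qquad c_g(x)|h_{g,T}|\le\nu_T(x)\ \text{ for all }x,\tag{4}$$
$$\mu_{TT'}|h_{g,T'}|\le\frac{B^2r^2}H|h_{g,T}|\ \text{ if }T'\ne T.\tag{5}$$
For (5), bound $|h_{g,T'}|$ using the point $x$ that defines $h_{g,T}$.

For $g,g'$ in the same $W_T$, consider $0$ and all numbers $c_1c_2/(c_3c_4)$ formed from nonzero coefficients of points in the group. Let $\theta_{gg'}$ be the largest of these with $\theta_{gg'}|g'|\le|g|$. Put $\alpha=1/(rB)$, and let $W$ consist of all vectors
$$w=g\pm\alpha\,\theta_{gg'}\,g'+\frac\alpha{rk}\sum_Th_{g,T}.$$
There are $2^{O(k)}r^4$ of them, and they have complexity $2^{O(k)}\operatorname{poly}(r)$.

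**Depth.** Fix a component $T$ and $j\in T$. If $g\in W_T$, then $b_j(g\pm\alpha\theta_{gg'}g')\ge|g|/B-\alpha r|g|=0$. So, whether or not $g\in W_T$,
$$b_j(w^T)\ge\frac{|h_{g,T}|}{r^2kB^2}.$$
By (4), $|w^{T'}|\le3|h_{g,T'}|$ for every $T'$. Then (3), (5) and the choice of $H$ give
$$\sum_{T'\ne T}\|w^{T'}\|_j\le\frac{3kr^3B^2}H|h_{g,T}|=\frac{|h_{g,T}|}{2r^2kB^2}.$$
Hence $b_j(w)\ge|h_{g,T}|/(2r^2kB^2)$ and $\|w\|_j\le4r|h_{g,T}|$. In particular, $w$ is $H$-deep.

**Coverage.** Let $x$ be in the group, and let $f$ be a linear functional that is nonnegative on $W$. Put $\Phi=\max_{g,T}c_g(x)|f(h_{g,T})|$. Averaging the two signs in the definition of $w$ gives
$$c_g(x)f(g)\ge-\alpha\Phi/r\qquad\text{for every }g.$$

Suppose $\Phi$ is attained at $(g,T)$, and let $c_{g^*}(x)g^*$ be the dominant term of $x^T$. Then $c_g(x)h_{g,T}=c_{g^*}(x)\theta g'$ for some $g'\in W_T$ and some $\theta$ of the form $c_1c_2/(c_3c_4)$. By (4), $\theta|g'|\le|g^*|$, so $\theta\le\theta_{g^*g'}$. One of the two vectors $w$ built from $(g^*,g')$ therefore gives
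$$c_{g^*}(x)f(g^*)\ge\alpha\Phi-\alpha\Phi/r.$$
Summing the at most $r$ nonzero terms yields $f(x)\ge0$. By Farkas's lemma, $x\in\operatorname{cone}W$. Taking the union over all parts and groups completes the proof. ∎

### 3.3 Finding an Accepted Certificate

**Theorem 3.5 (Certificate Search).** *Suppose every system has an $(N,t)$-certificate. Then there are a finite set $\Omega\subset\mathbb R^r$ and a deterministic algorithm with the following guarantee. Given an oracle that agrees with some system on $\Omega$, the algorithm finds a certificate, for some system, all of whose vectors the oracle accepts. It asks*
$$\Big(N+\tbinom{r+k-1}k\Big)\cdot\operatorname{poly}(n,k,t,\log2|X|)$$
*queries, all in $\Omega$.*

We need two procedures for examining a rejected vector. Acceptance is monotone along every direction $y\in S$. So the largest rejected step from a finite list can be found by binary search.

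**Lemma 3.6 (Push).** *Let $w$ have complexity $t$ and be rejected by a system $\mathbf a$, and let $M\ge2$ be an integer. With $\operatorname{poly}(n,t,\log M,\log2|X|)$ queries, one can find a rejected vector $z=w+\sum_{y\in S}\lambda_yy$ such that*
$$|a(z)|\le\|w\|_a/M\qquad\text{for every }a\in\mathbf a\text{ with }a(z)<0.$$
*The $\lambda_y$ are nonnegative and have complexity $\operatorname{poly}(r,t,\log M)$.*

*Proof.* Choose a sufficiently large $t_1=\operatorname{poly}(r,t,\log M)$. For each $y\in S$ in turn, add $\lambda_yy$, where $\lambda_y$ is the largest nonnegative member of $F_{t_1}$ that keeps the vector rejected.

If $a(z)<0$, then $a$ is negative throughout, and its absolute value never increases. Take an optimal representation $w=\sum_yc_yy$ for $\|w\|_a$ with independent support. Some $y$ has $|c_y|a(y)\ge\|w\|_a/r$. The numbers $i|c_y|/M$, for $0\le i\le rM$, all lie in $F_{t_1}$, and the last of them makes $a$ nonnegative. So after the step along $y$, the absolute value of $a$ is at most $|c_y|a(y)/M\le\|w\|_a/M$. ∎

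**Lemma 3.7 (Profile).** *Let $z$ be rejected, let $t_2\ge1$, and put $C_0=2\cdot4^{kn}$. There is a procedure that asks $\operatorname{poly}(n,k,t_2,\log2|X|)$ queries and returns a rejected vector $z^*\in z+\operatorname{cone}S$ with the following property. Suppose two systems reject $z$ and give the same answers, and let $a$ and $b$ be respective members that are negative at $z^*$. Then for all $y\in S$ and all positive $\gamma\in F_{t_2}$,*
$$a(y)\le\gamma|a(z)|\ \Longrightarrow\ b(y)\le C_0\gamma|b(z)|.$$

*Proof.* Let $\Theta=\{0\}\cup\{1/(2\gamma):\gamma\in F_{t_2},\gamma>0\}$, and let $\theta^+$ denote the successor of $\theta$ in $\Theta$. Start with $u=0$ and all $\theta_y=0$. While there is a $y$ for which $\theta_y^+$ exists and $z+u/2+\theta_y^+y$ is rejected, do the following:

1. Replace $\theta_y$ by the largest $\theta\in\Theta$ for which $z+u/4+\theta y/2$ is rejected.
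2. Replace $u$ by $u/4+\theta_yy/2$.

Return $z^*=z+u$, which is rejected.

Consider an update, and let $a$ be negative at the vector that triggered it. Then $a(u)/2<|a(z)|$ and $\theta_y^+a(y)<|a(z)|$. Every $\theta$ with $\theta a(y)<|a(z)|$ is therefore eligible in Step 1. So $\theta_y$ increases, and the pair $(a,y)$ never triggers another update. There are at most $kn$ updates.

At the end, $u-4^{-kn}\theta_yy\in\operatorname{cone}S$ for each $y$. Since $b(z^*)<0$, this gives $\theta_yb(y)<4^{kn}|b(z)|$. Since $a(z^*)<0$, the stopping condition gives $\theta_y^+a(y)>|a(z)|/2$ whenever $\theta_y^+$ exists. Thus $a(y)\le\gamma|a(z)|$ forces $\theta_y\ge1/(2\gamma)$, and the claim follows. ∎

Set
$$R=2^t,\qquad L=\tbinom{r+k-1}k+1,\qquad C_1=2nrC_0,\qquad C_2=rRC_1^2,\qquad M=LC_2^k.$$
Let $\operatorname{Probe}(w)$ query $w$, apply Push with this $M$, and apply Profile to the result.

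**Lemma 3.8 (Rank Bound).** *For a suitable $t_2=\operatorname{poly}(n,k,t)$, there do not exist systems $\mathbf a,\mathbf b^1,\dots,\mathbf b^{krL}$ and vectors $w_1,\dots,w_{krL}$ of complexity $t$ such that:*

1. *each $w_i$ is $R$-deep for $\mathbf b^i$ and is rejected by $\mathbf a$;*
2. *for $h\ne i$, the systems $\mathbf b^h$ and $\mathbf a$ give the same answers in $\operatorname{Probe}(w_i)$.*

*Proof.* Suppose they exist. Let $z_i=w_i+u_i$ and $z_i^*$ be the outputs of Push and Profile against $\mathbf a$. For any functional $b$ that is positive on $S$, put
$$\sigma_b(i)=\|w_i\|_b+b(u_i).$$
Then $|b(z_i)|\le\sigma_b(i)$. If $b\in\mathbf b^i$, then also $\sigma_b(i)\le R\,b(z_i)$.

**Normalization.** Decompose each member of $\mathbf a$ by Fact 2.2, with $Z=\{z_i\}$. Assign to each $i$ a member $a$ that is negative at $z_i^*$, and a summand $\alpha$ of $a$ with $|\alpha(z_i)|\ge|a(z_i)|/r$. Some pair $(a,\alpha)$ is assigned at least $L$ times. Keep $L$ such indices, and number them $1,\dots,L$.

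Divide $w_i,u_i,z_i$ by $\pi_i=|\alpha(z_i)/\alpha(z_1)|$, and scale $a$ so that $|\alpha(z_1)|=1$. By Lemma 3.6,
$$1\le|a(z_i)|\le r,\qquad\sigma_a(i)\ge M.\tag{6}$$

For $h\ne i$, say that $b\in\mathbf b^h$ *matches at $i$* if it is negative at $z_i^*$. By Condition 2, some member of $\mathbf b^h$ does. For each $b\in\mathbf b^h$, we have $b(z_h)>0$. So Fact 2.2 gives a rescaled summand $\beta_b$ with
$$\beta_b(z_h)=1,\qquad|\beta_b(z_i)|\le r\,|b(z_i)|/b(z_h)\quad\text{for all }i.\tag{7}$$

Each $\sigma_b(i)$ can be written as $\sum_y\xi_yb(y)$, where $\xi_y=|c_y|+\lambda_y$ comes from an independent representation of $w_i$ and the steps of Push. With the same weights, $\sigma_{b'}(i)\le\sum_y\xi_yb'(y)$ for every other $b'$.

The numbers $M$, $C_1$, $C_2$, $\pi_i$, $\xi_y$ and $|\beta_b(z_i)|/C_2$ have complexity less than some $\tau=\operatorname{poly}(n,k,t)$. Indeed, ratios of values of a summand in Fact 2.2 are ratios of determinants in the $z_i$. The bound $\tau$ does not depend on $t_2$, because the $z_i$ are produced before Profile runs. Take $t_2$ to be a sufficiently large constant multiple of $k\tau$.

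**Comparing Scales.** Suppose $b\in\mathbf b^h$ matches at $i_0$, and scale it so that $|b(z_{i_0})|=1$. For every $i$ and every positive $\gamma$ of complexity $O(k\tau)$,
$$\sigma_a(i)\ge\gamma\ \Rightarrow\ \sigma_b(i)\ge\gamma/C_1,\qquad\sigma_b(i)\ge\gamma\ \Rightarrow\ \sigma_a(i)\ge\gamma/C_1.\tag{8}$$
To prove the first implication, suppose $\sigma_b(i)=\sum_y\xi_yb(y)<\gamma/C_1$. Then $b(y)\le\gamma/(C_1\xi_y)$ whenever $\xi_y>0$. Lemma 3.7 is symmetric in the two systems. Apply it with the threshold divided by $\pi_{i_0}$, to undo the normalization. With (6), it gives $a(y)\le rC_0\gamma/(C_1\xi_y)$. Summing gives $\sigma_a(i)\le\gamma/2$, a contradiction. The second implication is proved in the same way.

For $0\le l<k$, let $\gamma_l(i)$ be the largest member of $F_{(l+1)\tau}$ not exceeding $\sigma_a(i)$. By (6), $\gamma_l(i)\ge M$. By (8) and depth, $b(z_h)\ge\gamma_l(h)/(RC_1)$. Hence (7) gives
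$$\sigma_b(i)\ge|b(z_i)|\ge\frac{|\beta_b(z_i)|\,\gamma_l(h)}{rRC_1}.\tag{9}$$
Applying (8) again shows that $\sigma_a(i)\ge|\beta_b(z_i)|\gamma_l(h)/C_2$. The right side belongs to $F_{(l+2)\tau}$, so
$$|\beta_b(z_i)|\le C_2\,\frac{\gamma_{l+1}(i)}{\gamma_l(h)}\qquad(0\le l\le k-2).\tag{10}$$
At the matching index $i_0$, inequality (9) also gives
$$|\beta_b(z_{i_0})|\le C_2/\gamma_{k-1}(h).\tag{11}$$
Neither bound depends on how $b$ was scaled.

**The Contradiction.** Let $p_h$ be the product of the $\beta_b$ over those $b\in\mathbf b^h$ that match somewhere. Repeat factors if necessary to make its degree exactly $k$. Then $p_h(z_h)=1$.

For $i\ne h$, bound one factor that matches at $i$ by (11). Bound the other $k-1$ factors by (10), using each $l=0,\dots,k-2$ once. With $G_i=\prod_{l=1}^{k-1}\gamma_l(i)$, we obtain
$$|p_h(z_i)|\,\frac{G_h}{G_i}\le\frac{C_2^k}{\gamma_0(h)}\le\frac1L.$$
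So the $L\times L$ matrix $\big(p_h(z_i)G_h/G_i\big)$ is strictly diagonally dominant, and the $p_h$ are linearly independent. But forms of degree $k$ in at most $r$ variables span a space of dimension at most $L-1$. ∎

*Proof of Theorem 3.5.* Allow Profile at most $kn$ updates. Then Probe asks at most $p=\operatorname{poly}(n,k,t,\log2|X|)$ queries against any oracle. Let $\Omega$ consist of all vectors of complexity $t_3$, where $t_3=\operatorname{poly}(n,k,t)$ is large enough to include every certificate and every possible query of Probe.

By Sauer's lemma, systems induce at most $(|\Omega|+1)^{rk}$ labelings of $\Omega$. For each labeling, fix a representative system and a certificate for it. Maintain the set $\mathsf V$ of representatives that agree with all answers so far. Put $J=krL$ and $\eta=1/(4Jp)$, and repeat the following:

1. If some vector of $\Omega$ receives each label from at least an $\eta$ fraction of $\mathsf V$, query it.
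2. Otherwise, choose a member of $\mathsf V$ such that every vector of its certificate is accepted by a majority of $\mathsf V$. Query that certificate, and stop if the oracle accepts all of it.

We claim that the choice in Step 2 exists. Suppose not, and fix a majority-rejected vector in each certificate. Draw $\mathbf a,\mathbf b^1,\dots,\mathbf b^{2J}$ independently and uniformly from $\mathsf V$. Let $w_i$ be the vector fixed for $\mathbf b^i$, and simulate $\operatorname{Probe}(w_i)$ against the majority labeling.

The simulated queries depend only on $\mathbf b^i$. So the probability that one of the other $2J$ systems disagrees with the majority on them is at most $2Jp\eta=1/2$. For some outcome, at least $J$ indices have no such disagreement. These indices contradict Lemma 3.8.

Step 1 removes at least an $\eta$ fraction of $\mathsf V$, and a failed Step 2 removes at least half. The oracle's own labeling is never removed. The total number of queries is therefore $O\big((N+1/\eta)\,rk\log(|\Omega|+1)\big)$. ∎

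### 3.4 Proof of Theorem 1.3 (Upper Bound)

Let $P\subseteq\mathbb R^d$ be the target.

**Lemma 3.9 (Containment Test).** *For any finite $X\subset\mathbb R^d$, using $U\cdot\operatorname{polylog}(2|X|)$ queries, one can either find a point of $X\setminus P$ or establish that $X\subseteq P$.*

*Proof.* Identify the affine hull of $X$ with the hyperplane $z_0=1$ in $\mathbb R^r$, where $r\le d+1$. Put $k=s+2$. By Fact 2.1, there is a spanning set $S\subseteq X$ of size $\operatorname{poly}(d,s)$ such that every intersection of $2rk$ halfspaces containing $S$ contains half of $X$. Query $S$, and stop if a negative point appears.

Define an oracle on $\mathbb R^r$ that accepts $0$, accepts $z$ if $z_0>0$ and $z/z_0\in P$, and rejects everything else. Each call costs at most one membership query.

This oracle agrees with a system on the finite set $\Omega$. Indeed, let $a_1,\dots,a_s$ be the homogenized constraints of $P$, and let $\ell$ be a linear functional that is nonzero on $\Omega\setminus\{0\}$. For small $\tau>0$, a suitable system is
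$$(a_1+\tau z_0,\ \dots,\ a_s+\tau z_0,\ z_0+\tau\ell,\ z_0-\tau\ell).$$

Theorems 3.2 and 3.5 give an accepted certificate for some $\mathbf b$. By convexity, $X_{\mathbf b}\subseteq P$. By the choice of $S$, $|X_{\mathbf b}|\ge|X|/2$. Remove $X_{\mathbf b}$ and repeat.

For the cost, both $\binom{r+k-1}r$ and $\binom{r+k-1}k$ are at most $D\operatorname{poly}(d,s)$. Thus Theorem 3.2(b) gives the first term of $U$. Since $\binom{2r+k+1}{k+1}\le\binom{r+k+1}{k+1}^2$ and $d+s\le D$, part (a) gives the second. ∎

*Proof of Theorem 1.3.* Draw $m$ examples and work in their affine hull. If it is a single point, output that point. Otherwise, let $\mathcal F$ be the set of facet halfspaces of their convex hull, so that $|\mathcal F|\le m^d$. Let $\Delta$ be a simplex in the affine hull that contains the examples. Let $X$ be the set of vertices in $\Delta$ of the arrangement formed by $\mathcal F$ and the facets of $\Delta$. Then $\log|X|=O(d^2\log m)$.

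As in [HMVZ26], each target halfspace contains an intersection of at most $d$ members of $\mathcal F$. To see this, minimize its defining function over the convex hull and apply Carathéodory's theorem to the normal cone. Hence some $\mathcal F^*\subseteq\mathcal F$ of size at most $\nu=sd$ has its intersection inside $P$.

**Learning Algorithm.** Give each member of $\mathcal F$ weight $1$. Call a point of $\Delta$ *light* if the halfspaces it violates carry less than a $1/(2\nu)$ fraction of the weight. Apply Lemma 3.9 to the light points of $X$. If it returns a negative point, double the weights of the halfspaces that this point violates, and repeat. Otherwise, output the set $\widehat h$ of all light points.

**Query Complexity.** Each negative point violates a member of $\mathcal F^*$. After $T$ doublings,
$$2^{T/\nu}\le m^d\Big(1+\frac1{2\nu}\Big)^T.$$
Thus $T=O(sd^2\log m)$, and Lemma 3.9 gives the stated bound.

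**No False Positives.** Given a light point, intersect $\Delta$ with all members of $\mathcal F$ that contain it. The vertices of this polytope are light points of $X$, so they lie in $P$. By convexity, so does the given point.

**False Negatives.** Draw $2\nu$ members of $\mathcal F$ independently in proportion to their weights, and intersect them with $\Delta$. The resulting set $I$ contains the sample and is an intersection of $O(sd)$ halfspaces of $\mathbb R^d$. By Fact 2.1, with probability $1-\delta$ over the sample, every such set misses mass at most $\varepsilon/2$.

Each point outside $\widehat h$ lies outside $I$ with probability at least $1-1/e>1/2$. Averaging over $I$ shows that $\widehat h$ misses mass at most $\varepsilon$. ∎

## 4 Proofs of Remaining Results

### 4.1 Proof of Proposition 1.4 (Fixed Dimension)

We use the online set cover theorem [AAABN09]. For a known system of $u$ elements and $v$ sets, a deterministic algorithm covers elements as they arrive, buying at most $O(\log u\log v)$ times the optimal number of sets.

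Take $\mathcal F$, $\Delta$ and $X$ from Section 3.4. Regard each member of $\mathcal F$ as the set of points of $X$ that violate it. Maintain the intersection of $\Delta$ with the halfspaces bought so far. Query its previously unqueried vertices, and present a negative vertex to the online algorithm. When all vertices are positive, output the polytope. It contains the sample and lies in $P$.

The family $\mathcal F^*$ covers every presented point, so at most $T=O_d(s\log^2m)$ halfspaces are bought. Each purchase creates new vertices only in its boundary hyperplane. By the upper bound theorem [McM70], a polytope of dimension at most $d-1$ with $O_d(T)$ facets has $O_d(T^{\lfloor(d-1)/2\rfloor})$ vertices. Hence $O_d(T^{\lceil d/2\rceil})$ points are queried in total.

The output is an intersection of $O_d(T)$ halfspaces. By Fact 2.1, a sample size $m=\frac s\varepsilon\operatorname{polylog}\frac{2s}{\varepsilon\delta}$ suffices. ∎

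### 4.2 Proof of Theorem 1.1 (The Query Exponent)

Let $p=\lfloor d/2\rfloor\ge d/3$. Item 1 follows from Theorems 1.2 and 1.3, because $\binom{p+s-3}{s-2}\ge(p/s)^{s-2}$, and $D\le(2ed/s)^s$ for $s\le d$. Item 3 follows from Theorem 1.2 and Proposition 1.4.

The upper bound in Item 2 is Theorem 1.3. For the lower bound, if $p=1$, then $D\le s^3$ and $Q(d,s)\ge s/9$. If $p\ge2$, then $d\le5(p-1)$ and $s\le3(s-2)$. Applying $\binom{a+a'+b}b\le\binom{a+b}b\binom{a'+b}b$ in each argument gives $D\le\binom{p+s-3}{s-2}^{15}$. ∎

### 4.3 Proof of Theorem 1.5 (The Cost of Non-Adaptivity)

Work in the space of symmetric $(k+1)\times(k+1)$ matrices $Z$, ignoring any other coordinates. We may assume that $\varepsilon$ is small. Let $B=\lfloor(3k\varepsilon)^{-1/(k+1)}\rfloor$, and define
$$G=\{1\}\times[B]^{k-1}\times[kB^{k+1}],\qquad A=\{yy^\top:y\in G\}.$$
Choose $a$ uniformly from $[B^{k+1}]\times[B^k]^{k-1}\times\{-1\}$. Exactly $B^{k-1}\ge3\varepsilon|G|$ points of $G$ are orthogonal to $a$. For each such $y$, let
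$$P^a=\operatorname{Lex}\big(a^\top Za,\ Za,\ \operatorname{tr}Z\big),\qquad P^a_y=\operatorname{Lex}\Big(a^\top Za,\ Za,\ \operatorname{tr}Z-\frac{y^\top Zy}{\|y\|_2^2},\ -\operatorname{tr}Z\Big),$$
where $Za$ stands for the list of its coordinates. By Cauchy–Schwarz, $A\subseteq P^a$ and $P^a_y\cap A=A\setminus\{yy^\top\}$.

Choose $y$ uniformly from $G\cap a^\perp$. A fixed $Z$ can lie in $P^a\triangle P^a_y$ in only two ways.

- **$Z$ has rank at least two and $Za=0$.** This confines the $k$ free coordinates of $a$ to an affine subspace of codimension at least two. The probability is at most $B^{-2k}$.
- **$Z$ is a nonzero multiple of $yy^\top$.** Then $Z$ determines $y$. The probability is at most $B^{-(k+1)}B^{-(k-1)}=B^{-2k}$.

Under the uniform distribution on $A$, a non-adaptive learner's queries are independent of $(a,y)$. Averaging Lemma 3.1 over $a$ gives
$$\frac19\le\frac m{kB^{2k}}+\frac q{B^{2k}}.$$
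Thus $m+q\ge B^{2k}/9=\Omega_k(\varepsilon^{-2k/(k+1)})$. ∎
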